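# Score Distillation Beyond Linear Models: Denoising on Subspaces and Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-step generator distilled from a teacher trained on noisy data can be closer to the clean distribution than the teacher is. Zhang et al. [1] prove this for isotropic Gaussian data on an $r$-dimensional subspace of $\mathbb R^d$ and a linear generator of rank $r$: at noise level $\sigma$, distillation lowers the squared Wasserstein error by $(d-r)\sigma^2$. We remove the Gaussian, linear and flat assumptions. For **any** distribution on a subspace and **any** nonlinear map before the bottleneck, we find all global minimizers and show that the same identity holds exactly.

We then treat data on a curved manifold, with a generator free to produce any distribution on any $r$-dimensional manifold of bounded geometry. For the denoiser-space loss with a log-uniform schedule reaching down to level $\sigma^2$, every near-minimizer has Wasserstein error between $\sigma^2/C$ and $C\sigma^2\log^2(1/\sigma)$. The teacher's error has order $\sigma$. Unlike in the flat case, a condition on the schedule is necessary: on a circle, with any fixed schedule, the optimal generator keeps all of the noise to leading order as $\sigma\to0$.

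## 1 Introduction

Score distillation [3] fits a one-step generator by matching its scores to those of a diffusion teacher at many noise levels. When the teacher has seen only noisy data, the generator often produces cleaner samples than the teacher [1, 2]. One explanation is that a low-dimensional generator cannot represent full-dimensional noise. We study how far this explanation holds for nonlinear generators.

**Problem Statement.** Let $p=p_X$ be the clean law on $\mathbb R^d$, and write $\mu_u=\mu*\mathcal N(0,uI_d)$ for any law $\mu$. All laws have finite second moment. The teacher represents $p_Y=p_{\sigma^2}$ exactly. A generator with output law $q$ has the idealized distillation loss of [1],

$$
\mathcal L(q)=\mathbb E_{t\sim\mathrm{Unif}(0,1)}\,\mathcal F\big(q_{\sigma_t^2}\,\|\,p_{\sigma_t^2+\sigma^2}\big),\qquad 
\mathcal F(\nu\|\mu)=\int|\nabla\log\nu-\nabla\log\mu|^2\,d\nu ,
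$$

where $0<\sigma_{\min}\le\sigma_t\le\sigma_{\max}<\infty$. The unconstrained minimizer is the noisy law $p_Y$. We ask how close the constrained minimizers are to $p_X$.

**Background and limitations.** Theorem 1 of [1], which also appears in [2], takes $p_X=\mathcal N(0,EE^T)$ with $E^TE=I_r$ and generators $z\mapsto UV^Tz$ of rank $r$. It shows that the optimal law is $q^*=\mathcal N(0,(1+\sigma^2)EE^T)$ and that

$$
W_2^2(q^*,p_X)=W_2^2(p_Y,p_X)-(d-r)\sigma^2. \tag{1}
$$

Its extensions in [1] remain Gaussian and linear. The non-Gaussian bound in [1, Theorem 5] concerns another objective, in which the known noise is also added to the generator, so that $p_X$ itself matches the teacher. We know of no earlier version of (1) for non-Gaussian data or nonlinear generators.

Related guarantees exist for explicit denoising procedures. Beyler and Bach [4] split the Wasserstein error of one denoising step on a subspace into tangential and normal parts. Density ridges approximate the support of manifold data [5], and manifold fitting achieves accuracy $O(\sigma^2)$ [6]. Projecting noisy samples onto the true manifold recovers the law to second order [7]. Tian and Shen [8] relate a Fisher loss to $W_2$ when the data and the generator are smoothed equally. These results do not describe the minimizers of $\mathcal L$.

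**Contributions.** **Exact solution on subspaces:** Theorem 1 extends (1) to every law on a subspace, to nonlinear generators, and to bottlenecks wider than the data. **Guarantees on manifolds:** Theorem 2 bounds the error of an arbitrary generator by its excess loss and its excess dimension at small scales. Theorem 3 deduces the rate $\sigma^2$, with upper and lower bounds that agree up to logarithms. **Role of the schedule:** Theorem 4 shows that, for curved generators, low dimension alone does not give denoising.

## 2 Background

Throughout, $Z\sim\mathcal N(0,I_d)$ and

$$
s=\sigma^2,\qquad a=\sigma_t^2,\qquad c=a+s,\qquad H_af(x)=\mathbb E f(x+\sqrt aZ).
$$

### 2.1 Scores and denoisers

For $y\in\mathbb R^d$ and $u>0$, let $\langle\cdot\rangle$ denote expectation under the posterior proportional to $e^{-|x-y|^2/2u}p(dx)$, and let $\Sigma_u(y)$ be its covariance. Differentiation gives Tweedie's formulas

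$$
\nabla\log p_u(y)=\frac{\langle x\rangle-y}{u},\qquad 
\nabla^2\log p_u(y)=-\frac Iu+\frac{\Sigma_u(y)}{u^2}. \tag{2}
$$

The posterior weight decreases in $|x-y|$, so $\langle|x-y|^2\rangle\le\int|x-y|^2dp$. Thus the score grows at most linearly and its derivative at most quadratically. This justifies the Gaussian integrations by parts below.

If $X\sim q$ and $Y=X+\sqrt aZ$, then $\nabla\log q_a(Y)=-\mathbb E[Z\mid Y]/\sqrt a$. With $\mathrm{mmse}_q(a)=\mathbb E|X-\mathbb E[X\mid Y]|^2$, it follows that

$$
J(q_a):=\int|\nabla\log q_a|^2dq_a=\frac da-\frac{\mathrm{mmse}_q(a)}{a^2}. \tag{3}
$$

### 2.2 The score matching identity

Put $\Phi_u=2\Delta\log p_u+|\nabla\log p_u|^2$. Expanding the square and integrating the cross term by parts gives Hyvärinen's identity [9]:

$$
\mathcal F(q_a\|p_u)=J(q_a)+\int H_a\Phi_u\,dq. \tag{4}
$$

## 3 Theoretical Results and Proofs

### 3.1 Exact analysis on a subspace

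**Assumption 1 (Data on a Subspace).** The affine hull of the support of $p_X$ is a translate of an $r$-dimensional linear subspace $S$.

**Assumption 2 (Nonlinear Bottleneck Generator).** For some $r\le m<d$, the generator is $G(z)=U\varphi(z)+x_0$, with $U\in\mathbb R^{d\times m}$, $x_0\in\mathbb R^d$, Gaussian input $z$, and an arbitrary square-integrable map $\varphi$. Its output laws form the class $\mathcal A_m$ of all laws supported on some $m$-dimensional affine subspace.

We write $\Pi_T$ for the orthogonal projector onto $T$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\sigma>0$ and every bounded schedule, the global minimizers of $\mathcal L$ over $\mathcal A_m$ are exactly the laws*

$$
q^*=p_X*\mathcal N(0,\sigma^2\Pi_T),\qquad T\supseteq S,\quad \dim T=m .
$$

*Each satisfies*

$$
W_2^2(q^*,p_X)=W_2^2(p_Y,p_X)-(d-m)\sigma^2 .
$$

**Discussion.** For $m=r$ the optimal law is unique. If also $p_X=\mathcal N(0,EE^T)$, it is $\mathcal N(0,(1+\sigma^2)EE^T)$, which a linear generator realizes. This recovers [1, Theorem 1]. In general $p_X$ may be anisotropic, multimodal or discrete, and each surplus bottleneck dimension costs exactly $\sigma^2$.

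#### Proof of Theorem 1

**Reduction of the objective:** Let $q$ be supported on a translate of $T$, where $\dim T=m$. Take $X\sim q$ and set

$$
Y=X+\sqrt aZ,\qquad Z^\perp=\Pi_{T^\perp}Z,\qquad e=\nabla\log p_c(Y)-\nabla\log q_a(Y),\qquad v=\frac{s}{c\sqrt a}Z^\perp .
$$

Since $Z^\perp$ is a function of $Y$, we have $\Pi_{T^\perp}\nabla\log q_a(Y)=-Z^\perp/\sqrt a$. Gaussian integration by parts and (2) give

$$
\mathbb E[e\cdot v]=\frac sc\Big(\frac{d-m}{a}-\frac{d-m}{c}+\frac{\mathbb E\operatorname{tr}(\Pi_{T^\perp}\Sigma_c(Y))}{c^2}\Big)
=\mathbb E|v|^2+\frac{s}{c^3}\mathbb E\operatorname{tr}(\Pi_{T^\perp}\Sigma_c(Y)).
$$

Therefore

$$
\mathcal F(q_a\|p_c)=\frac{(d-m)s^2}{ac^2}+\frac{2s}{c^3}\,\mathbb E\operatorname{tr}(\Pi_{T^\perp}\Sigma_c(Y))+\mathbb E|e-v|^2. \tag{5}
$$

The first term does not depend on $q$, and the other two are nonnegative.

**Form of the minimizers:** Every posterior has the same null sets as $p$. So the second term of (5) vanishes exactly when $\Pi_{T^\perp}x$ is $p$-almost surely constant, that is, when $T\supseteq S$.

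In that case write $p=\bar p\otimes\delta_n$ and $q=\bar q\otimes\delta_{n'}$ on $T\oplus T^\perp$. Then

$$
e-v=\big(\nabla\log\bar p_c-\nabla\log\bar q_a\big)(\Pi_TY)+\frac{n-n'}{c},
$$

where $\bar p$ and $\bar q$ are smoothed within $T$. This vanishes almost surely exactly when $n=n'$ and $\bar q_a=\bar p_c$. By characteristic functions, the last equality means $\bar q=\bar p_s$. These conditions do not depend on $a$ and can be met, so they characterize the minimizers.

**Wasserstein identity:** We have $p_Y=\bar p_s\otimes\mathcal N(n,sI_{d-m})$. Every coupling of $p_Y$ with $p$ pays exactly $(d-m)s$ in $T^\perp$. The optimal cost in $T$ is $W_2^2(\bar p_s,\bar p)=W_2^2(q^*,p)$. ∎

### 3.2 General guarantees on a manifold

We now allow both the data and the generator to be curved. Put $k=d-r$ and $L=\log(1/\sigma^2)$.

**Assumption 3 (Manifold Data).** The law $p_X$ has a positive $C^\infty$ density on a compact connected $C^\infty$ submanifold $M\subset\mathbb R^d$ without boundary, of dimension $1\le r<d$.

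**Assumption 4 (Noise Schedule).** The variance $a=\sigma_t^2$ has a density $w$ on $[a_-,a_+]=[\sigma_{\min}^2,\sigma_{\max}^2]$ with

$$
\beta^{-1}a^{\gamma-1}\le w(a)\le\beta a^{\gamma-1},\qquad \sigma_{\min}\le\sigma^2 .
$$

Here $\beta\ge1$, $\gamma\in(1,2]$ and $\sigma_{\max}$ are fixed.

The main example is $\gamma=2$. A difference of denoisers is $a$ times a difference of scores. Hence matching denoisers in squared error, with $\log\sigma_t$ uniform, gives the weight $a^2\,da/a$. Up to a constant factor, this is $\mathcal L$ with $w(a)\propto a$.

Let $M'$ be an $r$-dimensional $C^1$ submanifold without boundary that is closed as a subset of $\mathbb R^d$, and let $\Pi_x$ be its tangent projectors. Call $M'$ **$\tau$-regular** if, for all $x,x'\in M'$,

$$
|(I-\Pi_x)(x'-x)|\le\frac{|x'-x|^2}{\tau},\qquad \|\Pi_x-\Pi_{x'}\|_{\rm op}\le\frac{|x-x'|}{\tau}. \tag{6}
$$

This is a form of Federer's positive reach condition [10]. Every compact smooth submanifold satisfies it for some $\tau>0$. A sufficiently $C^2$-small perturbation of the identity maps a compact $2\tau$-regular manifold to a $\tau$-regular one. Indeed, it changes distances by a factor $1+o(1)$, and the left sides of (6) by $o(1)|x-x'|^2$ and $o(1)|x-x'|$.

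**Assumption 5 (Curved Generator).** The output laws form the class $\mathcal Q_\tau$ of all laws supported on some $\tau$-regular $r$-dimensional manifold. The data manifold $M$ is $2\tau$-regular.

The generator chooses its own manifold, of any topology, and its law need not have a density there.

Our first bound does not use Assumption 5. In its place, for a constant $K$, we measure excess dimension by

$$
\Lambda(q)=\int_{a_-}^{K\sigma^2L}\Big(\frac{\mathrm{mmse}_q(a)}{a}-r\Big)_+a^{\gamma-2}\,da .
$$

The ratio $\mathrm{mmse}_q(a)/a$ is a finite-scale version of the MMSE dimension of Wu and Verdú [11].

**Theorem 2.** *Under Assumptions 3 and 4, there are $K,C,\sigma_0>0$, depending only on $p_X,\beta,\gamma,\sigma_{\max}$, with the following property. If $\sigma\le\sigma_0$, $\varepsilon\ge0$, and $q$ is any law with $\mathcal L(q)\le\mathcal L(p_X)+\varepsilon$, then*

$$
W_2^2(q,p_X)\le CL^2\big(\sigma^{2\gamma}L^2+\Lambda(q)+\varepsilon\big).
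$$

**Theorem 3.** *Under Assumptions 3–5, let $q\in\mathcal Q_\tau$ satisfy $\mathcal L(q)\le\inf_{\mathcal Q_\tau}\mathcal L+\sigma^{2\gamma}$. With $C,\sigma_0$ now depending also on $\tau$, the following hold for $\sigma\le\sigma_0$.*

1. (**denoising**) *$W_2(q,p_X)\le C\sigma^\gamma L^2$, and*
$$
W_2^2(q,p_X)\le W_2^2(p_Y,p_X)-(d-r)\sigma^2+C\sigma^{2\gamma}L^4<W_2^2(p_Y,p_X).
$$
2. (**sharpness**) *If $\gamma=2$, then $\sigma^2/C\le W_2(q,p_X)\le C\sigma^2L^2$.*

**Discussion.** The gain $(d-r)\sigma^2$ in (1) survives curvature, and the ratio of the student's error to the teacher's tends to zero. For $\gamma=2$ the remaining error has the same exponent as in the Gaussian model, where it equals $\sqrt r(\sqrt{1+\sigma^2}-1)$.

The main difficulty is that large noise levels reward the generator for leaving $M$, since doing so imitates the teacher's noise. We show that the levels $a\approx\sigma^2$ penalize this by more than all much larger levels reward it, unless the generator has excess dimension. The rest of the loss then controls how mass is distributed along $M$.

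The proofs use five lemmas. Below, $C$ and $\kappa,\kappa_1,\dots$ are positive constants with the dependencies stated above, and $C$ may change from line to line. We take $s$ small, so that $L\ge1$.

Let $\rho=\operatorname{dist}(\cdot,M)$. Fix $\delta>0$ with $3\delta$ smaller than the reach of $M$, and put $N=\{\rho\le3\delta\}$. The nearest-point projection $\pi$ is smooth near $N$. Choose $\eta\in C_c^\infty(\mathbb R^d)$ equal to $\rho^2/2$ near $N$, and set

$$
g=\Delta\eta-k .
$$

On $N$ we have $\nabla\eta(y)=y-\pi(y)$. On $M$, the Hessian $\nabla^2\eta$ is the normal projector. Hence $g=0$ on $M$ and $|g|\le C\rho$ everywhere. Finally, put $\ell(u)=1+\log_+(1/u)$.

The expansion in the first lemma is the classical Laplace method. See [6, 12] for versions used in manifold fitting and diffusion models.

**Lemma 1.** *There is a smooth compactly supported function $h$ on $\mathbb R^d\times[0,a_++1]$ such that, near $N$ and for $0<u\le a_++1$,*

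$$
\log p_u=-\frac k2\log u-\frac\eta u+h(\cdot,u),\qquad
\Phi_u=\widetilde\Phi_u:=\frac{2\eta}{u^2}-\frac{2k+g}{u}+(\Delta h+2\partial_uh)(\cdot,u). \tag{7}
$$

*For the same $u$, on all of $\mathbb R^d$,*

$$
\Phi_u\ge\frac{\rho^2}{u^2}-\frac{2d}u,\qquad |\Phi_u|\le\frac{C(1+\rho^2)}{u^2},\qquad |\partial_u\Phi_u|\le\frac{C(1+\rho^2)\ell(u)}{u^3}. \tag{8}
$$

*Proof.* For $y$ near $N$, the function $x\mapsto|x-y|^2$ on $M$ has a unique minimum, which is nondegenerate. Locally in $y$, the Morse lemma with parameters gives coordinates $v\in\mathbb R^r$ around $\pi(y)$, smooth in $y$, in which $|x-y|^2=\rho(y)^2+|v|^2$. After inserting a cutoff,

$$
(2\pi u)^{k/2}e^{\eta(y)/u}p_u(y)=\int\phi(y,v)\,\mathcal N(0,uI_r)(dv)+R(y,u).
$$

Here $\phi$ is smooth and compactly supported in $v$, with $\phi(y,0)>0$. The remainder and each of its derivatives are $O(e^{-\kappa/u})$. The integral is smooth up to $u=0$, because $\partial_u$ acts on it by replacing $\phi$ with $\Delta_v\phi/2$.

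The left side therefore extends to a smooth positive function up to $u=0$. Taking logarithms and cutting off in $y$ gives $h$. The heat equation gives $\Phi_u=\Delta\log p_u+2\partial_u\log p_u$, and (7) follows.

By (2), $\Phi_u=-2d/u+V/u^2$, where

$$
V=2\langle|x-y|^2\rangle-|\langle x\rangle-y|^2=2\langle|x|^2\rangle-|\langle x\rangle|^2-2y\cdot\langle x\rangle+|y|^2 .
$$

Since $\rho^2\le V\le C(1+\rho^2)$, the first two bounds in (8) hold.

For the third, let $\xi(x)=(|x-y|^2-\rho(y)^2)/2u\ge0$. Then $\partial_u\langle f\rangle=\operatorname{Cov}(f,\xi)/u$ under the posterior, so $|\partial_uV|\le C(1+\rho)\langle\xi\rangle/u$. Jensen's inequality gives

$$
e^{\langle\xi\rangle}\le\langle e^\xi\rangle=\Big(\int e^{-\xi}dp\Big)^{-1}.
$$

The ball of radius $u$ around a nearest point of $M$ to $y$ has $p$-mass at least $u^r/C$, and $\xi\le\rho+u/2$ on it. Thus $\langle\xi\rangle\le C(1+\rho)\ell(u)$, which proves the last bound. ∎

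**Lemma 2.** *Let $0<a\le a_+$, $0\le s\le1$ and $B_a=ks^2/(ac^2)$. On $\mathbb R^d$,*

$$
\frac{\rho^2}{4c^2}-C\le H_a\Phi_c+\frac ka-B_a\le\frac{C\rho^2}{c^2}+C. \tag{9}
$$

*If $0<s\le a$, then*

$$
H_a(\Phi_c-\Phi_a)=B_a-\frac{s}{c^2}g+\Big(s+\frac{s^2}{a^2}\Big)f+e, \tag{10}
$$

*for functions $f,e$, depending on $a$ and $s$, with $|f|+|\nabla f|\le C$ and $|e|\le C\rho^2\min\{a^{-2},\,s\ell(a)a^{-3}\}$.*

*Proof.* We use two facts. First, Taylor's formula for the heat semigroup gives, in $C^1(\mathbb R^d)$,

$$
H_a(2\eta)=2\eta+a(k+g)+\tfrac{a^2}{4}\Delta g+O(a^3),\qquad H_ag=g+\tfrac a2\Delta g+O(a^2). \tag{11}
$$

Second, suppose $\psi$ vanishes on $N$ and $|\psi|\le(1+\rho^2)a^{-4}$. Then $H_a\psi$ and $\nabla H_a\psi=\mathbb E[Z\psi(\cdot+\sqrt aZ)]/\sqrt a$ are bounded by $C$ on $\{\rho\le2\delta\}$, because only $|Z|\ge\delta/\sqrt a$ contributes. We call this the tail bound.

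To prove (9), note that $k/a-B_a=k(2c-a)/c^2\in[0,2k/c]$. Where $\rho\le\delta$, the tail bound for $\Phi_c-\widetilde\Phi_c$ and (11) give

$$
H_a\Phi_c+\frac ka-B_a=\frac{\rho^2-sg}{c^2}+O(1).
$$

Since $|sg|\le\rho^2/2+Cs^2$, both inequalities follow in this region.

Where $\rho>\delta$, the upper bound follows from (8). For the lower bound, use (8) and $H_a\rho^2\ge\rho^2/2-ad$:

$$
H_a\Phi_c\ge\frac{\rho^2}{2c^2}-\frac{3d}{c}\ge\frac{\rho^2}{4c^2}-\frac{9d^2}{\delta^2}.
$$

To prove (10), substitute (11) into (7). This gives

$$
H_a(\widetilde\Phi_c-\widetilde\Phi_a)=B_a-\frac{s}{c^2}g-2\eta\Big(\frac1{a^2}-\frac1{c^2}\Big)+\frac{s^2}{4c^2}\Delta g+O(s)\quad\text{in }C^1(\mathbb R^d).
$$

By (8), the function $(\Phi_c-\Phi_a)-(\widetilde\Phi_c-\widetilde\Phi_a)$ is bounded by $Cs(1+\rho^2)a^{-4}$, and it vanishes on $N$. The tail bound therefore proves (10) on $\{\rho\le2\delta\}$, with $e=-\rho^2(a^{-2}-c^{-2})$.

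Multiply $f$ by a fixed smooth cutoff that equals $1$ on $\{\rho\le\delta\}$ and is supported in $\{\rho<2\delta\}$. Then define $e$ everywhere by (10). Where $\rho>\delta$, the left side of (10) obeys the bound claimed for $e$, by (8). The first three terms on the right are $O(s/a^2)$, so they obey it too. ∎

For a law $q$, define

$$
W=W_2(q,p),\qquad D^2=\int\rho^2dq\le W^2,\qquad F_a=\mathcal F(q_a\|p_a),
$$

$$
j_a=J(q_a)-\frac ka=\frac1a\Big(r-\frac{\mathrm{mmse}_q(a)}a\Big),\qquad
\Gamma_a=\mathcal F(q_a\|p_c)-\mathcal F(p_a\|p_c).
$$

Thus $\mathcal L(q)-\mathcal L(p)=\int\Gamma_a\,w(a)\,da$. The subtracted term $k/a$ is the Fisher information contributed by the normal directions of a flat support; see also [13].

**Lemma 3.** *For $0<a\le a_+$, we have $|J(p_a)-k/a|\le C$ and*

$$
F_a\le j_a+\frac{CD^2}{a^2}+C, \tag{12}
$$

$$
j_a+\frac{D^2}{4c^2}-C\le\Gamma_a\le j_a+\frac{CD^2}{c^2}+C. \tag{13}
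$$

*For $s\le a\le a_+$,*

$$
\Big|\Gamma_a-F_a+\frac s{c^2}\int g\,dq\Big|\le C\Big(s+\frac{s^2}{a^2}\Big)W+CD^2\min\Big\{\frac1{a^2},\frac{sL}{a^3}\Big\}. \tag{14}
$$

*Proof.* Combine (4) with the case $s=0$ of (9). This gives (12). Taking $q=p$, for which $F_a=D=0$, gives the bound on $J(p_a)$. Now (4) and (9) show that $\mathcal F(p_a\|p_c)=B_a+O(1)$, and then give (13).

Finally, (4) implies

$$
\Gamma_a=F_a+\int H_a(\Phi_c-\Phi_a)\,d(q-p).
$$

Insert (10). The functions $g$ and $e$ vanish on $M$, we have $|\int f\,d(q-p)|\le CW$, and $\ell(a)\le2L$. This proves (14). ∎

To pass from Fisher divergence to Wasserstein distance, we use two known results.

- A smooth positive density on a compact connected manifold satisfies a log-Sobolev inequality $\operatorname{Ent}_p(f^2)\le2C_0\int|\nabla f|^2dp$ [14]. By tensorization with the Gaussian, $p_u$ satisfies it on $\mathbb R^d$ with constant $C_0+u$. The Otto–Villani theorem [15, 16] then gives, for every law $\nu$ with a smooth positive density,
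$$
W_2^2(\nu,p_u)\le2(C_0+u)\,\mathrm{KL}(\nu\|p_u)\le(C_0+u)^2\,\mathcal F(\nu\|p_u). \tag{15}
$$
- Suppose two curves of densities solve continuity equations with locally Lipschitz velocity fields $v_a,v_a'$ of finite kinetic energy. Then their Wasserstein distance $\omega(a)$ is absolutely continuous. For almost every $a$, we have $(\omega^2)'=2\,\mathbb E[(Y-Y')\cdot(v_a(Y)-v_a'(Y'))]$, where $(Y,Y')$ is the optimal coupling [17, Theorem 23.9].

Combining the second result with a one-sided Lipschitz bound on the score is an idea from Kwon, Fan and Lee [18]. Here the global one-sided constant blows up too fast as $a\to0$. We therefore use a bound near $M$ and charge the rest to $D$.

**Lemma 4.** *There is $\kappa\in(0,1]$ such that, whenever $s^2\le a_0\le\min\{\kappa/L,a_+\}$,*

$$
W\le C\Big(\sqrt{F_{a_0}}+\int_{s^2}^{a_0}\sqrt{F_a}\,da+L(D+s)\Big).
$$

*Proof.* Put $\lambda=\sqrt a(\sqrt d+2\sqrt L)$, and choose $\kappa$ so that $\lambda\le\delta$ for $a\le\kappa/L$. Let

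$$
\zeta(y,y')=(\rho(y)-\lambda)_++(\rho(y')-\lambda)_+ .
$$

We claim that, for all $y,y'$,

$$
(y-y')\cdot\big(\nabla\log p_a(y)-\nabla\log p_a(y')\big)\le C\sqrt{L/a}\;|y-y'|^2+\frac{C\zeta}{a}|y-y'|. \tag{16}
$$

If one of the points lies outside $N$, then $\zeta\ge2\delta$. By (2), the left side is at most $\operatorname{diam}(M)|y-y'|/a$, so (16) holds.

If both lie in $N$, put $n=y-\pi(y)$ and $n'=y'-\pi(y')$. By (7), $\nabla\log p_a(y)=-n/a+\nabla h(y,a)$, and $\nabla h$ is Lipschitz. Since $n$ and $n'$ are normal to $M$,

$$
-(y-y')\cdot(n-n')\le-(\pi(y)-\pi(y'))\cdot(n-n')\le C(|n|+|n'|)\,|\pi(y)-\pi(y')|^2 .
$$

Now $|n|+|n'|\le2\lambda+\zeta$ and $|\pi(y)-\pi(y')|^2\le C\min\{|y-y'|^2,|y-y'|\}$. This proves (16).

Gaussian concentration gives $\mathbb P(|Z|>\sqrt d+z)\le e^{-z^2/2}$ for $z\ge0$. Hence $\mathbb E(|Z|-\sqrt d-2\sqrt L)_+^2\le2s^2$. As $\rho$ is $1$-Lipschitz, $\|\zeta\|_{L^2}\le D+Cs$ under any coupling of $q_a$ and $p_a$.

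The heat flows $q_a$ and $p_a$ have velocities $-\frac12\nabla\log q_a$ and $-\frac12\nabla\log p_a$. Their kinetic energy on $[s^2,a_0]$ is finite by (3). Let $\omega(a)=W_2(q_a,p_a)$. In the derivative formula, add and subtract $\nabla\log p_a(Y)$, and then apply (16) and Cauchy–Schwarz. We obtain, almost everywhere,

$$
-\omega'\le\tfrac12\sqrt{F_a}+C\sqrt{L/a}\;\omega+\frac{C(D+s)}a .
$$

This also holds almost everywhere on $\{\omega=0\}$, where $\omega'=0$.

Since $\int_0^{a_0}\sqrt{L/a}\,da\le2$, Grönwall's inequality applied backward from $a_0$ gives

$$
\omega(s^2)\le C\Big(\omega(a_0)+\int_{s^2}^{a_0}\sqrt{F_a}\,da+L(D+s)\Big).
$$

Finally, $\omega(a_0)\le C\sqrt{F_{a_0}}$ by (15), and $W\le\omega(s^2)+2\sqrt d\,s$. ∎

**Lemma 5.** *Every $q\in\mathcal Q_\tau$ satisfies $\mathrm{mmse}_q(a)\le ra+32d(d+2)a^2/\tau^2$ for all $a>0$.*

*Proof.* Let $q$ be supported on the $\tau$-regular manifold $M'$. We estimate $x\in M'$ from $x+\xi$, where $\xi=\sqrt aZ$, by a measurably chosen nearest point $\hat x(\xi)\in M'$. Put $e=\hat x-x$, $\xi_T=\Pi_x\xi$ and $\xi_N=\xi-\xi_T$.

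Optimality gives $|e|\le2|\xi|$ and $\Pi_{\hat x}e=\Pi_{\hat x}\xi$. By (6),

$$
|(I-\Pi_{\hat x})e|\le\frac{4|\xi|^2}\tau,\qquad 
|e-\xi_T|=|(I-\Pi_{\hat x})e+(\Pi_{\hat x}-\Pi_x)\xi|\le\frac{6|\xi|^2}\tau .
$$

Apply the second bound also to $x_0=\hat x(\xi_T)$. It follows that $|\hat x-x_0|\le12|\xi|^2/\tau$. Moreover, $|\Pi_{x_0}\xi_N|=|(\Pi_{x_0}-\Pi_x)\xi_N|\le2|\xi|^2/\tau$. Hence

$$
|e|^2\le\xi\cdot\Pi_{\hat x}\xi+\frac{16|\xi|^4}{\tau^2}
\le\xi\cdot\Pi_{x_0}\xi+\frac{28|\xi|^4}{\tau^2}
\le|\xi_T|^2+2\,\xi_N\cdot\Pi_{x_0}\xi_T+\frac{32|\xi|^4}{\tau^2}.
$$

For fixed $x$, the point $x_0$ depends only on $\xi_T$, so the cross term has mean zero. Now use $\mathbb E|\xi_T|^2=ra$ and $\mathbb E|\xi|^4=d(d+2)a^2$. ∎

#### Proof of Theorem 2

Put $b=KsL$, with $K\ge2$ to be fixed. For $s$ small in terms of $K$, we have $2s\le b\le\kappa/(2L)$ and $\kappa/L\le a_+$.

**Small noise levels:** Assumption 4 gives $\int_s^{2s}w/(4c^2)\,da\ge\kappa_1s^{\gamma-2}$, with $\kappa_1=1/(36\beta)$. By (13) and the definition of $\Lambda$,

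$$
\int_{a_-}^b\Gamma_aw\,da\ge\int_{a_-}^b(j_a)_+w\,da-\beta\Lambda(q)+\kappa_1s^{\gamma-2}D^2-Cb^\gamma. \tag{17}
$$

**Large noise levels:** Since $1<\gamma\le2$,

$$
\int_b^{a_+}\frac w{a^2}\,da\le Cs^{\gamma-2}L,\qquad sL\int_b^{a_+}\frac w{a^3}\,da\le\frac{\beta s^{\gamma-2}}K,\qquad s^\gamma L\le Cs .
$$

Using (14) and $|\int g\,dq|\le CD$, we get

$$
\int_b^{a_+}\Gamma_aw\,da\ge\int_b^{a_+}F_aw\,da-Cs^{\gamma-2}\Big(sLD+\frac{D^2}K\Big)-CsW. \tag{18}
$$

**Combining the levels:** The constants in (17) and (18) do not depend on $K$. Fix $K$ so that $C/K\le\kappa_1/4$. Young's inequality bounds $CsLD$ by $\kappa_1D^2/4$ plus a constant multiple of $s^2L^2$.

The left sides of (17) and (18) sum to at most $\varepsilon$. Since $s^{\gamma-2}\ge1$, $a\le Cw(a)$ and $a_-\le s^2$, we obtain

$$
\mathcal E:=D^2+\int_{s^2}^ba\,(j_a)_+\,da+\int_b^{a_+}aF_a\,da\le C\big(\varepsilon+\Lambda(q)+s^\gamma L^2+sW\big). \tag{19}
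$$

**Wasserstein bound:** By averaging, some $a_0\in[\kappa/(2L),\kappa/L]$ has $F_{a_0}\le CL^2\mathcal E$. Use (12) on $[s^2,b]$, and apply Cauchy–Schwarz with $\int_{s^2}^{a_0}da/a\le2L$. This gives

$$
\int_{s^2}^{a_0}\sqrt{F_a}\,da\le C\sqrt{L\mathcal E}+CLD+Cb .
$$

Lemma 4 now yields $W^2\le CL^2(\mathcal E+s^2)$. Insert (19). The resulting term $CL^2sW$ is at most $W^2/2$ plus a constant multiple of $L^4s^2$. Absorbing $W^2/2$ and using $s^2\le s^\gamma$ proves the theorem. ∎

#### Proof of Theorem 3

**Upper bound:** Since $p\in\mathcal Q_\tau$, we have $\mathcal L(q)\le\mathcal L(p)+s^\gamma$. Lemma 5 gives $\Lambda(q)\le C(sL)^\gamma$. Theorem 2 therefore gives $W^2\le Cs^\gamma L^4$.

For the teacher, (11) and the tail bound show that

$$
W_2^2(p_Y,p)\ge\int\rho^2\,dp_s=ks+O(s^2). \tag{20}
$$

Part 1 follows, because $s^\gamma L^4=o(s)$.

**A law with smaller loss than $p_X$:** Now let $\gamma=2$. For a unit normal $n$ at $x\in M$, with principal curvatures $\lambda_i$, the standard tube formula is

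$$
\Delta\eta(x+zn)=k-\sum_{i=1}^r\frac{z\lambda_i}{1-z\lambda_i}.
$$

Thus, on $M$, the vector $-\nabla g$ is the mean curvature vector $\Delta_Mx$. It is not identically zero, because harmonic functions on $M$ are constant.

Let $\tilde q=(\mathrm{id}+\alpha\nabla g)_\sharp p$, where $\alpha=\kappa_2s$ and $\kappa_2\in(0,1]$. For small $s$,

$$
\tilde q\in\mathcal Q_\tau,\qquad W_2(\tilde q,p)\le C\alpha,\qquad 
\int g\,d\tilde q=\alpha\int|\nabla g|^2dp+O(\alpha^2)\ge\frac{\alpha}{C} .
$$

The proofs of Lemmas 1–3 apply with $\tilde q$ in place of $p$, with $\alpha$ as an additional smooth parameter and with uniform constants. In particular, $|J(\tilde q_a)-k/a|\le C$.

Smoothness of (7) in $\alpha$ gives $|\nabla\log\tilde q_a-\nabla\log p_a|\le C\alpha/a$ on $N$. Outside $N$, differentiating (2) in $\alpha$ gives the bound $C\alpha(1+\rho)/a^2$. By the tail bound, $\mathcal F(\tilde q_a\|p_a)\le C\alpha^2/a^2$.

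Now evaluate $\Gamma_a$ at $\tilde q$. For $a\le s$, (13) gives $\Gamma_a\le C$. For $a\ge s$, (14) gives

$$
\Gamma_a\le\frac{C\alpha^2}{a^2}-\frac{s\alpha}{Ca^2}+C\Big(s+\frac{s^2}{a^2}\Big)\alpha\le-\frac{\kappa_3s^2}{a^2}+Cs^2 ,
$$

once $\kappa_2$ is fixed small enough and $s$ is small. Since $\int_s^{a_+}wa^{-2}da\asymp L$ and $\int_{a_-}^sw\,da\le Cs^2$, we conclude for small $s$ that

$$
\mathcal L(\tilde q)-\mathcal L(p)\le-\kappa_4s^2L. \tag{21}
$$

**Lower bound:** For $q\in\mathcal Q_\tau$, Lemma 5 and (13) give $\Gamma_a\ge-C$. For $a\ge s$, (14) gives $\Gamma_a\ge-C(sW+W^2)/a^2$. Using the first bound below $s$ and the second above it,

$$
\mathcal L(q)-\mathcal L(p)\ge-Cs^2-CL(sW+W^2).
$$

By hypothesis, $\mathcal L(q)\le\mathcal L(\tilde q)+s^2$. With (21), this forces $sW+W^2\ge s^2/C$ for small $s$. Hence $W\ge s/C$. ∎

### 3.3 The role of the noise schedule

Theorem 1 holds for every schedule, while Theorem 3 requires the schedule to reach small noise levels. That requirement cannot be dropped.

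**Theorem 4.** *Let $p_X$ be uniform on the unit circle in $\mathbb R^2$, let $0<\tau\le1/2$, and fix any bounded schedule independent of $\sigma$. For small $\sigma$, every $q\in\mathcal Q_\tau$ with $\mathcal L(q)\le\inf_{\mathcal Q_\tau}\mathcal L+\sigma^8$ satisfies*

$$
W_2^2(q,p_X)\ge W_2^2(p_Y,p_X)-C\sigma^4 ,
$$

*where $C$ depends only on $\sigma_{\min}$ and $\sigma_{\max}$.*

**Discussion.** The circle is $1$-regular, so Assumptions 3 and 5 hold. Yet the gain $\sigma^2$ predicted by (1) is absent. The generator imitates the noise by rapid oscillations, in the spirit of Nash's corrugations [19], and a fixed schedule cannot resolve them.

#### Proof of Theorem 4

**A curve with loss $O(s^4)$:** Let $\theta$ be uniform on $[0,2\pi)$, and let $\tilde q$ be the law of $(1+v(\theta))e^{i\theta}$, where

$$
v(\theta)=\frac s2+\sqrt{2s}\cos n\theta,\qquad n=\lceil s^{-1/8}\rceil .
$$

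Since $\|v\|_{C^2}=O(s^{1/4})$, we have $\tilde q\in\mathcal Q_\tau$ for small $s$.

Expand a smooth function $f$ to third order in the radial variable, with remainder $O(v^4)=O(s^2)$. The means of $v,v^2,v^3$ are $s/2$, $s+O(s^2)$ and $O(s^2)$. Their nonconstant Fourier modes have frequency at least $n$. Sixteen integrations by parts in $\theta$ show that these modes contribute $O(n^{-16})=O(s^2)$. The polar form of the Laplacian then gives

$$
\Big|\int f\,d\tilde q-\int\Big(f+\frac s2\Delta f\Big)dp\Big|\le Cs^2\|f\|_{C^{19}(\{|x|\le2\})}.
$$

Apply this to the Gaussian kernel of variance $a$ centered at $y$, and to its $y$-derivatives. Compare with the first-order Taylor expansion $p_a+\frac s2\Delta p_a$ of $p_c$ in $s$. Uniformly over the schedule,

$$
|\tilde q_a-p_c|+|\nabla(\tilde q_a-p_c)|\le Cs^2e^{C|y|-|y|^2/2c}.
$$

Also, $\tilde q_a\ge C^{-1}e^{-C|y|-|y|^2/2a}$ and $|\nabla\log p_c|\le C(1+|y|)$. For small $s$ we have $c\le3a/2$, so

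$$
\mathcal F(\tilde q_a\|p_c)=\int\frac{|\nabla(\tilde q_a-p_c)-(\tilde q_a-p_c)\nabla\log p_c|^2}{\tilde q_a}\,dy
\le Cs^4\int e^{C|y|-|y|^2/6a}\,dy\le Cs^4 .
$$

Thus $\mathcal L(q)\le Cs^4$ for every $q$ in the statement.

**Small loss forces the noise to remain:** Let $\mathsf J_0$ be the Bessel function of order zero, and let $z_0>0$ maximize $|\mathsf J_0'|$. Define

$$
\phi(x)=\Big(\frac{\mathsf J_0(z_0|x|)-\mathsf J_0(z_0)}{z_0\,\mathsf J_0'(z_0)}\Big)^2 .
$$

The mean value theorem gives $\phi\le\rho^2$. On the circle, $\phi=0$ and $\Delta\phi=2$.

The function $\mathsf J_0(z_0|x|)$ is the Fourier transform of the uniform law on a circle. Hence $\phi$ is the Fourier transform of a finite signed measure with compact support. In particular, its derivatives are bounded, so $\int\phi\,dp_s=s+O(s^2)$. Moreover, $\phi=H_a\phi^a$ for functions $\phi^a$ that are Lipschitz uniformly over the schedule. By (15),

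$$
W_2^2(q,p)\ge\int\phi\,dq=\int\phi\,dp_s+\int\phi^a\,d(q_a-p_c)\ge s-Cs^2-C\sqrt{\mathcal F(q_a\|p_c)} .
$$

Averaging over $t$ and using Jensen's inequality gives $W_2^2(q,p)\ge s-Cs^2$. Finally, radial projection transports $p_Y$ to $p$. So equality holds in (20), and $W_2^2(p_Y,p)=s+O(s^2)$. ∎

### 3.4 Extensions

**Linear measurement corruption.** Let $y=Ax+\sigma\epsilon$ with standard Gaussian $\epsilon$. Under Assumption 1, suppose that $A\in\mathbb R^{n\times d}$ is injective on $S$ and that $r<n$. The loss of [1] for this model is $\mathcal L$ applied to $A_\sharp q$ and $A_\sharp p_X$. Theorem 1 in $\mathbb R^n$ shows that its minimizers over $\mathcal A_r$ are exactly the laws in $\mathcal A_r$ with

$$
A_\sharp q=A_\sharp p_X*\mathcal N(0,\sigma^2\Pi_{AS}).
$$

Such laws exist by injectivity. This extends the rank-one Gaussian characterization in [1, Theorem 2] to all ranks and all data laws.

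**Learned teachers.** Suppose Assumptions 3–5 hold with $\gamma=2$, and let $\widehat{\mathcal L}$ be the loss with a learned teacher score. Let $q\in\mathcal Q_\tau$ satisfy $\widehat{\mathcal L}(q)\le\widehat{\mathcal L}(p)$. Assume that the teacher's mean squared score error, averaged over the schedule, is at most $\varepsilon_\phi^2$ under both $q_a$ and $p_a$.

The triangle inequality gives $\sqrt{\mathcal L(q)}\le\sqrt{\mathcal L(p)}+2\varepsilon_\phi$. Also $\mathcal L(p)\le Cs$: we have $\int B_aw\,da\le Cs$, and $\mathcal F(p_a\|p_c)-B_a$ is $O(1)$ for $a\le s$ and $O(s+s^2/a^2)$ for $a\ge s$, by Lemma 2. Theorem 2 and Lemma 5 then give

$$
W_2^2(q,p_X)\le CL^2\big(\sigma^4L^2+\sigma\varepsilon_\phi+\varepsilon_\phi^2\big).
$$

The student's error is therefore still $o(\sigma)$ when $\varepsilon_\phi=o(\sigma/L^2)$.

## 4 Discussions and Limitations

**Scope.** Like [1, Theorem 1], our results concern the population loss with the exact generator score. They do not show that a training algorithm reaches a near-minimizer. Theorem 1 holds for every $\sigma$. Theorems 2–4 require small $\sigma$, and we have not tracked how their constants depend on the dimension.

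**Open questions.** A factor $\log^2(1/\sigma)$ separates the two bounds in Theorem 3. We prove no matching lower bound for $\gamma<2$. Theorem 4 shows that $\sigma_{\min}$ must shrink with $\sigma$, but we do not determine the slowest sufficient rate.

## 5 Conclusion

The denoising effect of score distillation does not depend on Gaussian data or a linear generator. On a subspace, the identity (1) is exact for every data law. On a manifold, distillation reduces the Wasserstein error from order $\sigma$ to order $\sigma^2$ up to logarithms, provided the generator has no excess dimension at small scales and the schedule gives those scales suitable weight.
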